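\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\ES}{\mathrm{ES}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Coherent Choquet Majorants of Worst-Case Risk]{Coherent Choquet Majorants of Worst-Case\\ Spectral Risk on Scenario Grids}
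\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghossoub, Saunders and Zhang bound the risk of a loss with given marginal capacities by a Choquet integral that is in general not coherent, and that can be far above the worst case over probabilistic couplings. We ask whether a coherent Choquet risk measure can be lower, if it must dominate a given spectral risk measure under every such coupling. Suppose that each of $d$ finite-valued risk factors is represented by $n$ independently sampled, equally weighted scenarios, and that the risk measure is fixed before sampling. We show that asymptotically it cannot be lower. The least attainable expected value converges, with error $O(n^{-1/3})$, to an explicit mixture of minima of Expected Shortfalls. This limit is at least their bound, and it equals their bound on events. We also determine which concave distortions of uniform marginals admit a submodular coupling with this domination property on all grids. For Expected Shortfall on a fixed uniform grid, with $k$ tail scenarios in the target and $k_i$ in the $i$th marginal, such a coupling exists if and only if $k_1\cdots k_d\le k$.
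\end{abstract}

\maketitle

{\small\noindent\textit{Key Words and Phrases:} Dependence Uncertainty, Choquet Integral, Coherent Risk Measures, Expected Shortfall, Submodular Couplings.}

\section{Introduction}

The loss on a portfolio often depends on several risk factors whose individual distributions are much better understood than their joint distribution. Counterparty credit risk, which combines market and credit factors, is a standard example. A prudent response is to maximize a risk measure over all couplings of the factors. \citet{GY} do this for the Credit Valuation Adjustment, and \citet{GHS} and \citet{EMNP} treat spectral risk measures by optimal transport methods. The resulting functionals, such as the Maximum Expected Shortfall (MES), are coherent. In general, however, they are no longer comonotonic additive, so they are not Choquet integrals.

\citet{GSZ} keep the Choquet form by maximizing over all capacities with prescribed marginal capacities. They find that a single capacity $\pi^*$ is optimal for every loss. It assigns to an event the smaller of the marginal capacities of its two projections. For Expected Shortfall marginals this gives their Choquet Maximum Expected Shortfall (CMES), which lies between $130\%$ and $160\%$ of MES in their credit risk example. Since $\pi^*$ sees nothing of an event but its projections, and is usually not submodular, one might suspect that this excess comes from optimizing over too large a class of capacities.

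The smallest capacity above all probabilistic couplings is their upper envelope. \citet[Section 4.3]{GSZ} show that it need not be submodular, so its Choquet integral need not be coherent. \citet{CW} study its continuous version, the upper copula capacity, which is not submodular either. They prove that it equals the shorter projection length on convex planar sets, and that this formula can fail for nonconvex sets and in higher dimensions. Submodular couplings of submodular marginals always exist \citep{BGILMS}, but that result does not require the coupling to dominate every dependence structure. Replacing an envelope by a submodular majorant is known in imprecise probability, in conjugate form, as $2$-monotone outer approximation \citep{MMV}. A classical result of a similar kind identifies Expected Shortfall as the least law-invariant coherent majorant of Value-at-Risk on an atomless space \citep{Delbaen,FS}.

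In this paper, we ask how low a coherent Choquet risk measure can be if it dominates the worst-case spectral risk. We are not aware of an earlier treatment of this question. For a loss $L$ depending on $d$ factors, let $L_i$ be the largest loss compatible with the state of factor $i$. For the spectral risk measure $\int\ES_\alpha\,d\Gamma(\alpha)$, the answer is
\begin{equation}\label{eq:intro}
\int_{[0,1]}\min_{1\le i\le d}\ES_\alpha(L_i)\,d\Gamma(\alpha),
\end{equation}
in the following sense. Let the factors be finite-valued, and represent each by $n$ independently sampled, equally weighted scenarios. Any coherent Choquet majorant fixed before sampling falls short of \eqref{eq:intro} by only $O(n^{-1/3})$ in expectation, and a suitable one attains \eqref{eq:intro} in the limit (Corollary~\ref{cor:sample}). The quantity \eqref{eq:intro} is at least $\pi^*(L)$, with equality for indicators. In this setting, therefore, the whole excess of CMES over MES is forced once one asks for both coherence and comonotonic additivity.

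The result follows from a nonasymptotic inequality on uniform grids (Theorem~\ref{thm:main}). That inequality also leads to an exact description of the concave distortions that can be the marginals of such a majorant on arbitrarily large grids (Theorem~\ref{thm:marginals}). For Expected Shortfall marginals with integer numbers of tail scenarios, we settle the existence question on each individual grid (Theorem~\ref{thm:ES}).

Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:problem} states the problem and constructs majorants that attain \eqref{eq:intro}. Section~\ref{sec:main} proves the matching lower bound, and Section~\ref{sec:marginals} treats prescribed marginals. Section~\ref{sec:examples} gives examples, including ones that show the need for the hypotheses, and Section~\ref{sec:conclusion} closes with two open points.

\section{Preliminaries}\label{sec:prelim}

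\subsection{Capacities and Choquet Integration}
Write $[n]=\{1,\dots,n\}$. A \emph{capacity} on a finite set $\cZ$ is a monotone function $\gamma:2^{\cZ}\to[0,1]$ with $\gamma(\emptyset)=0$ and $\gamma(\cZ)=1$. A set function is \emph{submodular} if $\gamma(M\cup N)+\gamma(M\cap N)\le\gamma(M)+\gamma(N)$ for all $M,N$. The Choquet integral of $f:\cZ\to\R$ is
\[
\gamma(f):=\min f+\int_{\min f}^{\max f}\gamma(\{f\ge t\})\,dt ,
\]
and we put $\osc f:=\max f-\min f$. The integral is monotone, positively homogeneous, cash invariant and comonotonic additive. It is subadditive exactly when $\gamma$ is submodular, and every coherent, comonotonic additive risk measure on $\R^{\cZ}$ arises in this way \citep{Schmeidler,FS}.

\subsection{Spectral Risk Measures}
A \emph{concave distortion} is a concave nondecreasing function $T:[0,1]\to[0,1]$ with $T(0)=0$ and $T(1)=1$. It is continuous on $(0,1]$ but may jump at $0$. Let $g_\alpha(s):=\min\{1,s/(1-\alpha)\}$ for $\alpha\in[0,1)$, and let $g_1(s):=\mathbf 1_{\{s>0\}}$. The Expected Shortfall under a probability $p$ is $\ES_\alpha(f):=(g_\alpha\circ p)(f)$. It is nondecreasing in $\alpha$. Under the uniform probability on $[n]$, $\ES_{1-k/n}(f)$ is the mean of the $k$ largest values of $f$.

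For each concave distortion $T$ there is a probability $\Gamma$ on $[0,1]$ such that
\begin{equation}\label{eq:spectral}
T=\int_{[0,1]}g_\alpha\,d\Gamma(\alpha),\qquad\text{and hence}\qquad (T\circ p)(f)=\int_{[0,1]}\ES_\alpha(f)\,d\Gamma(\alpha)
\end{equation}
\citep[Section 4.6]{FS}. Throughout, $T$ is a concave distortion and $\Gamma$ is as in \eqref{eq:spectral}.

\subsection{Submodular Functions on Finite Sets}
For a monotone submodular function $\gamma$, define the \emph{increment} $\gamma(M\mid N):=\gamma(M\cup N)-\gamma(N)$. It is nonnegative, monotone, submodular and subadditive in $M$, and it is nonincreasing in $N$. In particular, for any sets $C_1,\dots,C_b$,
\begin{equation}\label{eq:loo}
\sum_{j=1}^b\gamma\Big(C_j\,\Big|\bigcup_{l\ne j}C_l\Big)\le\sum_{j=1}^b\gamma\Big(C_j\,\Big|\bigcup_{l<j}C_l\Big)=\gamma\Big(\bigcup_{j}C_j\Big)-\gamma(\emptyset).
\end{equation}

The next lemma combines two standard devices: convolution with a modular function \citep{Lovasz83}, and the self-bounding property of submodular functions \citep{Vondrak,BLM}. We identify a subset $A$ of $[d]\times[m]$ with a tuple $(A_1,\dots,A_d)$ of subsets of $[m]$.

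\begin{lemma}\label{lem:smooth}
Let $\Omega=[d]\times[m]$, let $H:2^\Omega\to[0,1]$ be monotone and submodular, and let $\theta>0$. Define
\[
h(A):=\min_{B\subseteq A}\big\{H(B)+\theta|A\setminus B|\big\}.
\]
Then $h$ is monotone and submodular, and $0\le h\le H$. If $A_1,\dots,A_d$ are independent uniformly random subsets of $[m]$ of prescribed sizes, then $\Var h(A)\le\theta$.
\end{lemma}

\begin{proof}
Clearly $0\le h\le H$. Since $H$ is monotone, the minimum may be taken over all $B\subseteq\Omega$. Hence $h$ is monotone, and adding one element raises it by at most $\theta$. Submodularity follows by taking minimizers $B,B'$ for $A,A'$ and using the submodularity of $H$ together with the inequality
\[
|(A\cup A')\setminus(B\cup B')|+|(A\cap A')\setminus(B\cap B')|\le|A\setminus B|+|A'\setminus B'| ,
\]
which is checked element by element.

For $0<a<m$, consider the graph on the $a$-element subsets of $[m]$ in which two sets are adjacent if they differ by one exchange. Its Laplacian has smallest positive eigenvalue $m$ \citep{DS}. Thus, for a uniform $a$-element set $S$ and any function $f$,
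\[
\Var f(S)\le\frac1m\,\E\sum_{x\in S,\ y\notin S}\Big[\big(f(S)-f((S\setminus\{x\})\cup\{y\})\big)^+\Big]^2 .
\]
This is trivially true for $a\in\{0,m\}$ as well. For monotone $f$, the right side is at most $\E\sum_{x\in S}(f(S)-f(S\setminus\{x\}))^2$. By the Efron--Stein inequality, $\Var h(A)$ is at most the sum over $i$ of the expected variances with respect to $A_i$ alone. Therefore
\[
\Var h(A)\le\E\sum_{\omega\in A}\big(h(A)-h(A\setminus\{\omega\})\big)^2\le\theta\,\E\sum_{\omega\in A}\big(h(A)-h(A\setminus\{\omega\})\big)\le\theta,
\]
where the last step uses \eqref{eq:loo}.
\end{proof}

\section{Coherent Bounds on Worst-Case Risk}\label{sec:problem}

\subsection{Problem Formulation}
Let $d\ge2$, and let $u_1,\dots,u_d$ be probabilities with full support on finite sets $\cX_1,\dots,\cX_d$. Put $\cZ=\cX_1\times\dots\times\cX_d$, and let $\Pi_a$ be the set of probabilities on $\cZ$ with marginals $u_1,\dots,u_d$. For capacities $\mu_i$ on $\cX_i$, let $\Pi_{\Ch}(\mu_1,\dots,\mu_d)$ be the set of capacities $\pi$ on $\cZ$ with $\pi(\{z:z_i\in A\})=\mu_i(A)$ for all $i$ and all $A\subseteq\cX_i$.

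The projection of $N\subseteq\cZ$ on $\cX_i$ is denoted by $N_i$. For a loss $L:\cZ\to\R$, set
\[
L_i(x):=\max\{L(z):z_i=x\},\qquad\text{so that}\qquad\{L\ge t\}_i=\{L_i\ge t\}.
\]
The worst-case spectral risk is $\cM_T(L):=\max_{p\in\Pi_a}(T\circ p)(L)$. The largest element of $\Pi_{\Ch}(T\circ u_1,\dots,T\circ u_d)$ is
\[
\pi^*(N)=\min_i T(u_i(N_i)).
\]
This is proved for $d=2$ in \citet[Section 4.2]{GSZ}, and the argument is the same for all $d$. We write $\cU_T(L):=\pi^*(L)$. For $T=g_\alpha$, the functionals $\cM_T$ and $\cU_T$ are MES and CMES.

\begin{definition}
A capacity $\pi$ on $\cZ$ is \emph{$T$-conservative} if $\pi(N)\ge T(p(N))$ for all $p\in\Pi_a$ and $N\subseteq\cZ$. Equivalently, $\pi(L)\ge\cM_T(L)$ for every loss $L$. The set of submodular $T$-conservative capacities is denoted by $\cK_T$.
\end{definition}

Thus $\cK_T$ represents all coherent, comonotonic additive risk measures that dominate $\cM_T$. Their marginals are not prescribed. Our problem is to find how small $\pi(L)$ can be for $\pi\in\cK_T$.

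\subsection{Majorants Built from Projections}
Let $g:[0,1]\to\R_+$ be concave and nondecreasing, with $g(0)=0$. Then $g\circ u_i$ is monotone and submodular. We have $(M\cup N)_i=M_i\cup N_i$, $(M\cap N)_i\subseteq M_i\cap N_i$, and $p(N)\le u_i(N_i)$ for $p\in\Pi_a$. It follows that
\begin{equation}\label{eq:proj}
N\mapsto g(u_i(N_i))\ \text{ is monotone, submodular, and at least $g\circ p$ for all $p\in\Pi_a$.}
\end{equation}
With $\ES_\alpha(L_i)$ computed under $u_i$, define
\[
\cV_T(L):=\int_{[0,1]}\min_i\ES_\alpha(L_i)\,d\Gamma(\alpha).
\]

\begin{proposition}\label{prop:upper}
For a Borel map $\iota:[0,1]\to[d]$, let
\[
\pi_\iota(N):=\int_{[0,1]}g_\alpha\big(u_{\iota(\alpha)}(N_{\iota(\alpha)})\big)\,d\Gamma(\alpha).
\]
Then $\pi_\iota\in\cK_T$, and for every loss $L$,
\[
\cM_T(L)\le\cU_T(L)\le\cV_T(L)=\min_\iota\pi_\iota(L).
\]
Moreover, $\cU_T(L)=\cV_T(L)$ if one of the $L_i$ is below all the others in the usual stochastic order. In particular, $\cV_T(\mathbf 1_N)=\pi^*(N)$ for all $N\subseteq\cZ$.
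\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:proj} and \eqref{eq:spectral}. By Fubini's theorem, $\pi_\iota(L)=\int\ES_\alpha(L_{\iota(\alpha)})\,d\Gamma(\alpha)$. This is at least $\cV_T(L)$, with equality when $\iota(\alpha)$ is the first index that minimizes $\ES_\alpha(L_i)$. For $p\in\Pi_a$ we have
\[
T(p(N))\le T\big(\min_i u_i(N_i)\big)=\pi^*(N)\le\pi_\iota(N),
\]
which gives the two inequalities. If $L_j$ is stochastically smallest, then $\pi^*$ agrees on every set $\{L\ge t\}$ with $\pi_\iota$ for $\iota\equiv j$. Hence $\cU_T(L)\ge\cV_T(L)$.
\end{proof}

\begin{remark}
The number $\cU_T(L)$ is the spectral risk of the greatest lower bound of the laws of $L_1,\dots,L_d$ in the usual stochastic order. The number $\cV_T(L)$ is the spectral risk of their greatest lower bound in the increasing convex order. See \citet{MS} for these two lattices.
\end{remark}

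\section{The Lower Bound on Scenario Grids}\label{sec:main}

The \emph{$n$-grid} is the space $\cZ=[n]^d$ with every $u_i$ equal to the uniform probability $u$. We write $\cK_T^n$ for the corresponding set $\cK_T$. A \emph{relabeling} is a tuple $\sigma=(\sigma_1,\dots,\sigma_d)$ of permutations of $[n]$, acting on $\cZ$ coordinatewise. Put $\pi^\sigma(N):=\pi(\sigma N)$, so that $\pi^\sigma(L)=\pi(L\circ\sigma^{-1})$. A capacity is \emph{symmetric} if $\pi^\sigma=\pi$ for all $\sigma$. The capacities $\pi_\iota$ are symmetric, and relabeling a loss does not change $\cM_T$, $\cU_T$ or $\cV_T$.

\begin{definition}
Let $r\in[n]$. A \emph{line} is a subset of $[n]^d$ obtained by fixing all coordinates but one. A set $N$ is \emph{$r$-thick} if every line that meets $N$ contains at least $r$ points of $N$. A loss $L$ is $r$-thick if all the sets $\{L\ge t\}$ are $r$-thick.
\end{definition}

For example, a union of product sets whose sides all have at least $r$ elements is $r$-thick. So is any loss on a grid in which each state of each factor is represented by at least $r$ scenarios.

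\subsection{Symmetric Submodular Capacities}
We prove two lemmas which together show that a thick set can be enlarged, at little cost, until it contains a large part of the support of a coupling. The proof of the first uses the covering argument of Shearer's lemma \citep{CGFS}.

For $Q\subseteq[n]$, let $N^Q$ be the set of all points obtained from a point of $N$ by replacing any number of its coordinates, possibly none or all, with elements of $Q$.

\begin{lemma}\label{lem:thick}
Let $\gamma$ be a symmetric submodular capacity on $[n]^d$. If $N$ is $r$-thick, then $\gamma(N^Q\mid N)\le d|Q|/r$ for every $Q\subseteq[n]$.
\end{lemma}

\begin{proof}
We first replace only the last coordinate. Let $S_y:=\{z\in[n]^{d-1}:(z,y)\in N\}$ and $S:=\bigcup_yS_y$. Fix $y_0\in[n]$, and put $F(A):=\gamma(A\times\{y_0\}\mid N)$ for $A\subseteq[n]^{d-1}$. This function is monotone and submodular, with $F(\emptyset)=0$ and $F(S)=F(S\setminus S_{y_0})$. Thickness gives $r\mathbf 1_{S\setminus S_{y_0}}\le\sum_{y\ne y_0}\mathbf 1_{S_y}$. The functional $f\mapsto\int_0^\infty F(\{f\ge t\})\,dt$ is monotone, positively homogeneous and subadditive on nonnegative functions, so
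\[
rF(S)\le\sum_{y\ne y_0}F(S_y).
\]
For $y\ne y_0$, let $W_y$ be the set of points of $N$ whose last coordinate is less than $y$ and different from $y_0$. Transposing $y$ and $y_0$ in the last coordinate fixes $W_y$. Hence
\[
F(S_y)\le\gamma(S_y\times\{y_0\}\mid W_y)=\gamma(S_y\times\{y\}\mid W_y).
\]
The sum of the right side over $y\neq y_0$ telescopes, and is at most $1$. Thus $F(S)\le1/r$. Summing over $y_0\in Q$ gives $\gamma(S\times Q\mid N)\le|Q|/r$.

The set $N':=N\cup(S\times Q)$ is again $r$-thick. Indeed, a line in the last direction that meets $N'$ also meets $N$. A line in another direction through $(z,y_0)\in S\times Q$ is parallel to a line through some $(z,y)\in N$. The latter contains $r$ points of $N$, and changing their last coordinate to $y_0$ gives $r$ points of $N'$ on the former. We may therefore repeat the construction in each of the other coordinates. After $d$ steps we reach $N^Q$, and each step raises $\gamma$ by at most $|Q|/r$.
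\end{proof}

Now let $1\le q<n$, $m:=n-q$ and $Q:=\{m+1,\dots,n\}$. For a tuple $A=(A_1,\dots,A_d)$ of subsets of $[m]$, define
\begin{equation}\label{eq:R}
R(A):=Q^d\cup\bigcup_{i=1}^d\big(Q^{i-1}\times A_i\times Q^{d-i}\big).
\end{equation}
The $d+1$ pieces are disjoint, and $R$ preserves unions and intersections. For $x\in[m]$, write $R_x:=R(\{x\},\dots,\{x\})$.

\begin{lemma}\label{lem:corner}
Let $\gamma$ be a symmetric submodular capacity on $[n]^d$. For each $x\in[m]$,
\[
\gamma\big(\{(x,\dots,x)\}\mid R_x\big)\le\frac{d-1}{(q+1)^2}.
\]
\end{lemma}

\begin{proof}
Let $P:=Q\cup\{x\}$, and write $a^{(j)}$ for the tuple $(a,\dots,a)$ of length $j$. For $j\in[d]$, put $D_j:=\{a^{(j)}:a\in P\}\times Q^{d-j}$. Then $D_1\subseteq R_x$ and $(x,\dots,x)\in D_d$. It suffices to prove, for $1\le j<d$, that
\begin{equation}\label{eq:cornerstep}
\gamma(R_x\cup D_{j+1})\le\gamma(R_x\cup D_j)+(q+1)^{-2}.
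\end{equation}
Consider the $(q+1)^2$ sets $C_{ab}:=\{(a^{(j)},b)\}\times Q^{d-j-1}$, where $a,b\in P$. They are permuted transitively by the relabelings that apply one permutation of $P$ to each of the first $j$ coordinates and another to coordinate $j+1$. The increment of $C_{ab}$ over the union of the other sets is therefore the same for all $(a,b)$. By \eqref{eq:loo}, it is at most $(q+1)^{-2}$.

If $b\in Q$, then $C_{ab}\subseteq D_j$. If $a\in Q$, then $C_{ax}\subseteq R_x$. So all the sets except $C_{xx}$ lie in $R_x\cup D_j$. Since $D_{j+1}=\bigcup_aC_{aa}$, we obtain \eqref{eq:cornerstep}.
\end{proof}

\subsection{The Main Inequality}
The following theorem does not assume that $\pi$ is symmetric.

\begin{theorem}\label{thm:main}
Let $\pi\in\cK_T^n$, let $L:[n]^d\to\R$ be $r$-thick, and let $\sigma$ be a uniformly random relabeling. Then
\begin{equation}\label{eq:main}
\E\Big[\big(\cV_T(L)-\pi(L\circ\sigma^{-1})\big)^+\Big]\le2d\Big(\frac n{r^2}\Big)^{1/3}\osc L.
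\end{equation}
In particular,
\[
\cV_T(L)-2d\Big(\frac n{r^2}\Big)^{1/3}\osc L\ \le\ \inf\{\gamma(L):\gamma\in\cK_T^n\text{ symmetric}\}\ \le\ \cV_T(L).
\]
\end{theorem}

\begin{proof}
The second statement follows from \eqref{eq:main} and Proposition~\ref{prop:upper}. Constant losses are trivial, so we may assume that $\min L=0$ and $\max L=1$. After a fixed relabeling, we may also assume that every $L_i$ is nonincreasing on $[n]$.

Put $\delta:=(n/r^2)^{1/3}$, and note that $\delta\ge r^{-1/3}$. The left side of \eqref{eq:main} is at most $1$, so we may assume that $2d\delta<1$. Then $\delta<1/4$ and $r>64$. Let $q:=\lfloor\delta r\rfloor$. We have $1\le q<n$ and
\begin{equation}\label{eq:params}
\frac qr\le\delta,\qquad\frac n{(q+1)^2}\le\delta,\qquad\frac1{2\sqrt r}+\frac1r\le\delta.
\end{equation}
Define $m$, $Q$ and $R$ as in \eqref{eq:R}, and let $\Omega=[d]\times[m]$. The average $\gamma:=\E\,\pi^\sigma$ is a symmetric submodular capacity, and $\E\,\pi^\sigma(M\mid N)=\gamma(M\mid N)$ for fixed $M,N$. The function
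\[
H_\sigma(A):=\pi^\sigma(R(A)),\qquad A\subseteq\Omega,
\]
is monotone and submodular. Let $h_\sigma$ be obtained from it by Lemma~\ref{lem:smooth} with $\theta=1/r$. For $k\in[n]$, put $I_k:=[\min(k,m)]$ and $\Delta_k:=(I_k,\dots,I_k)\subseteq\Omega$.

\medskip
\noindent\emph{Step 1: Passing to projections.}
For $t\in(0,1]$, the set $N(t):=\{L\ge t\}$ is nonempty and $r$-thick. Its $i$th projection is $[a_i(t)]$ for some $a_i(t)\ge r$. Let $A(t):=(I_{a_1(t)},\dots,I_{a_d(t)})$. Then $R(A(t))\subseteq N(t)^Q$. Since $h_\sigma\le H_\sigma$,
\begin{equation}\label{eq:step1}
\pi^\sigma(L)\ge\int_0^1h_\sigma(A(t))\,dt-e_1,\qquad\text{where } e_1:=\int_0^1\pi^\sigma\big(N(t)^Q\mid N(t)\big)\,dt\ge0 .
\end{equation}
Lemma~\ref{lem:thick}, applied to $\gamma$, gives $\E e_1\le dq/r$.

\medskip
\noindent\emph{Step 2: Using conservativeness.}
Let
\[
\xi_\sigma:=\sum_{x=1}^m\pi^\sigma\big(\{(x,\dots,x)\}\mid R_x\big)\ge0.
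\]
Lemma~\ref{lem:corner} gives $\E\xi_\sigma\le(d-1)n/(q+1)^2$. We claim that
\begin{equation}\label{eq:step2}
h_\sigma(\Delta_k)\ge T(k/n)-\xi_\sigma\qquad\text{for } r\le k\le n.
\end{equation}
Take $B\subseteq\Delta_k$, and put $j:=|\Delta_k\setminus B|$ and $J:=B_1\cap\dots\cap B_d$. The set $M:=\{(x,\dots,x):x\in J\cup Q\}$ has at least $\min(k,m)-j+q\ge k-j$ points. The set $R(B)$ contains $Q^d$, and it contains $R_x$ for every $x\in J$. Hence $\pi^\sigma(M)\le H_\sigma(B)+\xi_\sigma$.

The uniform probability on the image of the diagonal under $\sigma$ belongs to $\Pi_a$. By conservativeness and the concavity of $T$,
\[
\pi^\sigma(M)\ge T(|M|/n)\ge(1-j/k)\,T(k/n)\ge T(k/n)-j/r.
\]
Thus $H_\sigma(B)+j/r\ge T(k/n)-\xi_\sigma$. Minimizing over $B$ proves \eqref{eq:step2}.

\medskip
\noindent\emph{Step 3: Averaging outside $Q$.}
Let $\eta$ be independent of $\sigma$, and uniform among the relabelings that fix $Q$ pointwise in every coordinate. It acts on $\Omega$ by $(i,x)\mapsto(i,\eta_i(x))$. Since $R(\eta A)=\eta R(A)$, we have $h_{\sigma\eta}(A)=h_\sigma(\eta A)$. Define
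\[
G_\sigma(A):=\E_\eta\,h_\sigma(\eta A).
\]
This function is monotone and submodular, it depends only on $|A_1|,\dots,|A_d|$, and $G_{\sigma\eta}=G_\sigma$. The relabeling $\sigma\eta$ is uniform. So, for fixed $A$, Lemma~\ref{lem:smooth} gives
\[
\E\big(G_\sigma(A)-h_\sigma(A)\big)^+=\E\big(G_\sigma(A)-h_\sigma(\eta A)\big)^+=\tfrac12\,\E\big|G_\sigma(A)-h_\sigma(\eta A)\big|\le\frac1{2\sqrt r}.
\]
Put $e_2:=\int_0^1(G_\sigma(A(t))-h_\sigma(A(t)))^+\,dt$ and $e_3:=\E_\eta\,\xi_{\sigma\eta}$. Both are nonnegative, with $\E e_2\le1/(2\sqrt r)$ and $\E e_3\le(d-1)n/(q+1)^2$. From \eqref{eq:step1}, and from \eqref{eq:step2} applied to $\sigma\eta$, we obtain
\begin{equation}\label{eq:step3}
\pi^\sigma(L)\ge\int_0^1G_\sigma(A(t))\,dt-e_1-e_2,\qquad G_\sigma(\Delta_k)\ge T(k/n)-e_3\quad(r\le k\le n).
\end{equation}

\medskip
\noindent\emph{Step 4: Comparing $A(t)$ with the sets $\Delta_k$.}
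Fix $\sigma$ and write $G=G_\sigma$. Order $\Omega$ as $(1,1),\dots,(d,1),(1,2),\dots,(d,2),\dots$. Let $c_i(x)\ge0$ be the increment of $G$ when $(i,x)$ is added to the set $P_{i,x}$ of its predecessors, and put $c_i(x):=0$ for $m<x\le n$. Submodularity gives
\begin{equation}\label{eq:greedy}
G(A)\ge G(\emptyset)+\sum_{(i,x)\in A}c_i(x),
\end{equation}
with equality for initial segments, and in particular for every $\Delta_k$. Each $c_i$ is nonincreasing, because for $x<m$,
\[
c_i(x+1)\le G\big(\{(i,x+1)\}\mid P_{i,x}\big)=G\big(\{(i,x)\}\mid P_{i,x}\big)=c_i(x).
\]

For $0\le k\le n$, let $Z_k:=\min_i\sum_{x\le k}L_i(x)$, and for $k\in[n]$ let $\zeta(k):=Z_k-Z_{k-1}$. The sequence $Z$ is a minimum of nondecreasing concave sequences, so $\zeta$ is nonnegative and nonincreasing. Since $a_i(1)\ge r$ for all $i$, we have $\zeta=1$ on $[r]$. Thus, for $t\in(0,1]$, $\{\zeta\ge t\}=[k(t)]$ with $k(t)\ge r$.

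Summation by parts gives $\sum_xc_i(x)L_i(x)\ge\sum_xc_i(x)\zeta(x)$ for each $i$. Using \eqref{eq:greedy} and then \eqref{eq:step3},
\begin{equation}\label{eq:step4}
\begin{split}
\int_0^1G(A(t))\,dt&\ge G(\emptyset)+\sum_{i,x}c_i(x)L_i(x)\ge G(\emptyset)+\sum_{i,x}c_i(x)\zeta(x)\\
&=\int_0^1G(\Delta_{k(t)})\,dt\ge\int_0^1T(k(t)/n)\,dt-e_3=(T\circ u)(\zeta)-e_3.
\end{split}
\end{equation}

\medskip
\noindent\emph{Step 5: Collecting the errors.}
If $n(1-\alpha)\le r$, then $\ES_\alpha(\zeta)=1\ge\min_i\ES_\alpha(L_i)$. Otherwise there is an integer $k$ with $r\le k<n(1-\alpha)\le k+1\le n$, and
\[
\ES_\alpha(\zeta)\ge\frac{Z_{k+1}}{k+1}\ge\frac{Z_k}k-\frac1r=\min_i\ES_{1-k/n}(L_i)-\frac1r\ge\min_i\ES_\alpha(L_i)-\frac1r.
\]
By \eqref{eq:spectral}, $(T\circ u)(\zeta)\ge\cV_T(L)-1/r$. Together with \eqref{eq:step3} and \eqref{eq:step4}, this yields
\[
\big(\cV_T(L)-\pi^\sigma(L)\big)^+\le e_1+e_2+e_3+\frac1r.
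\]
By \eqref{eq:params}, the expectation of the right side is at most $d\delta+(d-1)\delta+\delta=2d\delta$.
\end{proof}

\begin{remark}
There is a conjugate statement for the smallest capacity coupling of \citet{GSZ}. Take $T(s)=s$, so that this coupling is $\pi_*(N)=1-\pi^*(N^c)$. Let $\gamma$ be a supermodular capacity on the $n$-grid with $\gamma\le p$ for all $p\in\Pi_a$. Then $N\mapsto1-\gamma(N^c)$ lies in $\cK_T^n$. Hence $\E(\gamma(\sigma N)-\pi_*(N))^+\le2d(n/r^2)^{1/3}$ whenever $N^c$ is $r$-thick.
\end{remark}

\subsection{Sampled Scenarios and Copulas}
Return to arbitrary finite spaces $\cX_i$ with probabilities $u_i$ of full support, and let $L$ be any loss on their product. Let $X_{i,j}$, for $i\in[d]$ and $j\in[n]$, be independent, with $X_{i,j}$ distributed according to $u_i$. The sampled loss on the $n$-grid is
\[
L^{(n)}(z):=L(X_{1,z_1},\dots,X_{d,z_d}).
\]
Sampling supplies both the thickness and the random relabeling in Theorem~\ref{thm:main}.

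\begin{corollary}\label{cor:sample}
There is a constant $C$, depending only on $u_1,\dots,u_d$, such that for all $n$, $T$, $L$ and all nonrandom $\pi\in\cK_T^n$,
\[
\E\Big[\big(\cV_T(L)-\pi(L^{(n)})\big)^+\Big]\le Cn^{-1/3}\osc L.
\]
Moreover,
\[
\Big|\inf_{\pi\in\cK_T^n}\E\,\pi(L^{(n)})-\cV_T(L)\Big|\le Cn^{-1/3}\osc L.
\]
\end{corollary}

\begin{proof}
We may assume that $\min L=0$ and $\max L=1$. Let $\hat u_i$ be the empirical law of the $i$th sample, let $b:=\min_{i,x}u_i(x)$, and let $\varepsilon:=\max_{i,x}|\hat u_i(x)/u_i(x)-1|$. Then $\E\varepsilon\le\sum_{i,x}(nu_i(x))^{-1/2}$.

Suppose that $\varepsilon\le1/2$. Every state then occurs at least $r:=\lceil nb/2\rceil$ times. So $L^{(n)}$ is $r$-thick, and the law of $L_i^{(n)}$ under $u$ is the law of $L_i$ under $\hat u_i$. We have $|g_\alpha(s')-g_\alpha(s)|\le\varepsilon$ whenever $|s'-s|\le\varepsilon s$. Therefore
\begin{equation}\label{eq:ESclose}
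\big|\ES_\alpha(L_i^{(n)})-\ES_\alpha(L_i)\big|\le\varepsilon\qquad\text{for all $i$ and $\alpha$.}
\end{equation}

Given the empirical laws, $L^{(n)}$ is a uniformly random relabeling of a fixed loss. Theorem~\ref{thm:main}, \eqref{eq:ESclose} and $\mathbb P(\varepsilon>1/2)\le2\E\varepsilon$ give
\[
\E\big(\cV_T(L)-\pi(L^{(n)})\big)^+\le2d\Big(\frac4{nb^2}\Big)^{1/3}+3\,\E\varepsilon.
\]
This proves the first claim and the lower half of the second. For the upper half, choose $\iota$ optimal for $L$ in Proposition~\ref{prop:upper}, and form $\pi_\iota$ on the $n$-grid. By \eqref{eq:ESclose}, $\E|\pi_\iota(L^{(n)})-\cV_T(L)|\le3\,\E\varepsilon$.
\end{proof}

On the continuous cube the error disappears. The projection formula that \citet{CW} prove for the upper copula capacity on convex planar sets holds for the lower envelope of its invariant submodular majorants on all open sets, in every dimension. Let $\ell$ denote Lebesgue outer measure.

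\begin{corollary}
Let $\gamma$ be a submodular capacity on the Borel sets of $[0,1)^d$ that dominates every probability with uniform marginals. Suppose that, for every $n$, it is invariant under permuting the intervals $[(j-1)/n,j/n)$ by translations, separately in each coordinate. Then $\gamma(O)\ge\min_i\ell(O_i)$ for every relatively open set $O$. For each $O$, some such $\gamma$ gives equality.
\end{corollary}

\begin{proof}
Take $T(s)=s$. Restricting $\gamma$ to unions of grid cubes of side $1/n$ gives a symmetric element of $\cK_T^n$, because any coupling on the $n$-grid can be spread uniformly over those cubes. Let $N$ be a union of half-open dyadic cubes of side $2^{-j}$. On the grid with $n=2^jr$, it is $r$-thick. Letting $r\to\infty$ in Theorem~\ref{thm:main} gives $\gamma(N)\ge\min_i\ell(N_i)$. The set $O$ is an increasing union of such sets, whose projections increase to those of $O$. Monotonicity of $\gamma$ gives the inequality. Equality holds for one of the capacities $N\mapsto\ell(N_i)$.
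\end{proof}

\section{Conservative Couplings with Prescribed Marginals}\label{sec:marginals}

We now ask when the feasible set $\Pi_{\Ch}(\mu_1,\dots,\mu_d)$ on the $n$-grid meets $\cK_T^n$. In other words, we ask how ambiguous the marginals must be for one coherent Choquet risk measure to cover all dependence structures.

\subsection{Distortion Marginals}

\begin{theorem}\label{thm:marginals}
For concave distortions $T,T_1,\dots,T_d$, the following are equivalent:
\begin{enumerate}
\item $\Pi_{\Ch}(T_1\circ u,\dots,T_d\circ u)\cap\cK_T^n\ne\emptyset$ for every $n$.
\item The same holds for infinitely many $n$.
\item $\sum_{i=1}^d(1-T_i(s))\le1-T(s)$ for all $s\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2). Assume (2), fix $s\in(0,1]$, and take $\pi$ in the intersection for some $n$. Averaging over relabelings, we may assume that $\pi$ is symmetric. Put $r:=\lceil sn\rceil$, $\delta:=(n/r^2)^{1/3}$, $C_i:=\{z:z_i\le r\}$ and $B_j:=C_1\cap\dots\cap C_j$. For $j<d$, the set $B_j\cup C_{j+1}$ is $r$-thick, and all its projections equal $[n]$. Theorem~\ref{thm:main} gives $\pi(B_j\cup C_{j+1})\ge1-2d\delta$. By submodularity,
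\[
\pi(B_{j+1})\le\pi(B_j)+T_{j+1}(r/n)-1+2d\delta.
\]
We have $\pi(B_1)=T_1(r/n)$, and the diagonal coupling shows that $\pi(B_d)\ge T(r/n)$. Hence
\[
\sum_{i=1}^d\big(1-T_i(r/n)\big)\le1-T(r/n)+2d(d-1)\delta.
\]
Letting $n\to\infty$ gives (3).

Assume (3). Then $\sum_i(1-T_i(0+))\le1$, so there are numbers $\lambda_i\ge1-T_i(0+)$ with sum $1$. Put $f_i(0):=0$, and $f_i(s):=T_i(s)-1+\lambda_i$ for $s>0$. Each $f_i$ is nonnegative, nondecreasing and concave, with $f_i(1)=\lambda_i$. Condition (3) says that $\sum_if_i\ge T$. By \eqref{eq:proj}, the capacity $\pi(N):=\sum_if_i(u(N_i))$ belongs to $\cK_T^n$. For nonempty $A\subseteq[n]$,
\[
\pi(\{z:z_i\in A\})=f_i(u(A))+1-\lambda_i=T_i(u(A)).
\]
This proves (1).
\end{proof}

\begin{remark}
If one $T_i$ is continuous at $0$, then (3) forces every other $T_j$ to equal $g_1$. The risk of each other factor is then measured by its maximum. In particular, no two continuous distortions can occur together on all grids. This includes the identity and the power distortion used in the credit risk example of \citet{GSZ}.
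\end{remark}

\subsection{Expected Shortfall Marginals}
For Expected Shortfall, the existence question has an exact answer on each grid. The coupling used below is a normalized rank function of the classical tensor product of linear matroids \citep{Lovasz77,BGILMS}. The point to be proved is that it is conservative.

\begin{theorem}\label{thm:ES}
Let $k,k_1,\dots,k_d\in[n]$. Let $T=g_{1-k/n}$, and let $\mu_i(A)=\min\{1,|A|/k_i\}$ for $A\subseteq[n]$. Then $\Pi_{\Ch}(\mu_1,\dots,\mu_d)\cap\cK_T^n\neq\emptyset$ if and only if
\[
k_1k_2\cdots k_d\le k.
\]
In that case the intersection contains a symmetric capacity.
\end{theorem}

\begin{proof}
Write $K:=k_1\cdots k_d$, and suppose that $\pi$ lies in the intersection. Fix $i$, and let $C_x:=\{z:z_i=x\}$ for $x\in[k_i]$. The marginal condition gives $\pi(\bigcup_xC_x)=\sum_x\pi(C_x)$. For any subsets $B_x\subseteq C_x$, submodularity gives
\[
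\pi\Big(\bigcup_xC_x\Big)-\pi\Big(\bigcup_xB_x\Big)\le\sum_x\big(\pi(C_x)-\pi(B_x)\big),
\]
and therefore $\pi(\bigcup_xB_x)\ge\sum_x\pi(B_x)$. Apply this in each coordinate in turn to split $B:=[k_1]\times\dots\times[k_d]$ into singletons. Every point has mass $1/n$ under some coupling, so
\[
1\ge\pi(B)\ge\sum_{z\in B}\pi(\{z\})\ge K\,T(1/n)=K/k.
\]

Conversely, suppose that $K\le k$. Choose $dn$ real numbers $t_{i,x}$ that are algebraically independent over $\mathbb Q$. Put
\[
v_{i,x}:=(1,t_{i,x},\dots,t_{i,x}^{k_i-1}),\qquad v_z:=v_{1,z_1}\otimes\dots\otimes v_{d,z_d}\in\R^K,
\]
and define $\pi(N):=K^{-1}\dim\operatorname{span}\{v_z:z\in N\}$. This function is monotone and submodular. By Vandermonde's determinant, $\{v_{i,x}:x\in A\}$ spans a space of dimension $\min\{|A|,k_i\}$. Hence $\pi$ is a capacity with marginals $\mu_i$. It is symmetric, because a minor formed from the $v_z$ vanishes only if it vanishes identically as a polynomial in the $t_{i,x}$.

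It remains to show that $\pi(N)\ge T(p(N))$ for $p\in\Pi_a$. Let $b:=K\pi(N)$. We may assume that $N\ne\emptyset$ and $b<K$. Any $b+1$ columns of the matrix with rows $v_z$, $z\in N$, are linearly dependent, and the columns correspond to distinct monomials. So there is a real polynomial $f$ in $d$ variables with at most $b+1$ nonzero coefficients, one of which equals $1$, such that
\begin{equation}\label{eq:vanish}
f(t_{1,z_1},\dots,t_{d,z_d})=0\qquad\text{for all }z\in N.
\end{equation}
The field $\mathbb F$ generated by the coefficients of $f$ has transcendence degree at most $b$ over $\mathbb Q$. Adjoining all the $t_{i,x}$ therefore gives an extension of $\mathbb F$ of transcendence degree at least $dn-b$. A transcendence basis can be chosen among these generators. Thus there is a set $S$ of at most $b$ pairs $(i,x)$ such that the numbers $t_{i,x}$ with $(i,x)\notin S$ are algebraically independent over $\mathbb F$. By \eqref{eq:vanish}, every $z\in N$ has $(i,z_i)\in S$ for some $i$. Consequently $p(N)\le b/n$, and
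\[
T(p(N))\le b/k\le b/K=\pi(N).\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A Comparison of the Three Bounds}
Let $d=2$ and $T(s)=s$, let both factors be uniform on three states, and let
\[
L=\begin{pmatrix}4&3&0\\2&0&0\\1&0&0\end{pmatrix}.
\]
The best assignment has weight $5$, so $\cM_T(L)=5/3$ by Birkhoff's theorem. Since $L_1=(4,2,1)$ and $L_2=(4,3,0)$, we get $\cU_T(L)=2$ and $\cV_T(L)=7/3$. Both inequalities in Proposition~\ref{prop:upper} can therefore be strict for the same loss.

\subsection{Confidence Levels of the Marginals}
Take $n=10{,}000$ scenarios per factor and the level $\alpha=0.975$, so that $k=250$. Suppose that a coherent Choquet majorant of MES has Expected Shortfall marginals with a common integer number of tail scenarios. By Theorem~\ref{thm:ES}, this number is at most $15$ for two factors and at most $6$ for three. The lowest possible marginal levels are thus $99.85\%$ and $99.94\%$. If instead $k_1=250$, then every other $k_i$ must equal $1$.

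\subsection{The Role of the Hypotheses}
Consider the event
\[
N_r:=\{z\in[n]^d:z_1\le r\text{ or }z_2\le r\}.
\]
It is $r$-thick and all its projections equal $[n]$, so $\cV_T(\mathbf 1_{N_r})=1$.

\emph{The scale $r\asymp\sqrt n$ is sharp for Expected Shortfall.} Fix $\alpha<1$ and let $T=g_\alpha$. For large $n$, apply Theorem~\ref{thm:ES} with $k=\lfloor n(1-\alpha)\rfloor$, $k_1=k_2=\lfloor\sqrt k\rfloor$ and $k_i=1$ for $i>2$. Since $g_{1-k/n}\ge g_\alpha$, we obtain a symmetric $\pi\in\cK_T^n$. By subadditivity, $\pi(N_r)\le2r/\lfloor\sqrt k\rfloor$. Together with Theorem~\ref{thm:main}, this shows that as $n\to\infty$,
\[
\inf\{\pi(N_r):\pi\in\cK_T^n\text{ symmetric}\}\longrightarrow
\begin{cases}0,&\text{if }r/\sqrt n\to0,\\ 1,&\text{if }r/\sqrt n\to\infty.\end{cases}
\]

\emph{Neither axiom suffices alone.} Let $T(s)=s$ and $r=\lceil\beta n\rceil$, with $\beta\in(0,1/2)$ fixed. The functional $\cM_T$ is coherent. The Choquet integral with respect to $M\mapsto\max_{p\in\Pi_a}p(M)$ is comonotonic additive. Both are invariant under relabeling and both dominate $\cM_T$. Yet both give $N_r$ a value of at most $2r/n$, which tends to $2\beta<1$.

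\emph{Exceptional relabelings can occur.} With the same $T$ and $r$, let $C:=\{z:z_1\le r\}$ and
\[
\pi(M):=\min\big\{1,\ u((M\cap C)_1)+u((M\setminus C)_2)\big\}.
\]
This is a truncation of a monotone submodular function, so it is submodular. It dominates $p(M\cap C)+p(M\setminus C)=p(M)$ for all $p\in\Pi_a$. Thus $\pi\in\cK_T^n$, while $\pi(N_r)\le2r/n$. A capacity adapted to one particular loss can therefore fall well below $\cV_T$. This is why Corollary~\ref{cor:sample} requires the capacity to be fixed before sampling.

\section{Conclusion}\label{sec:conclusion}

We have studied the coherent, comonotonic additive risk measures that dominate a spectral risk measure under every dependence structure. For finite-valued factors on sampled scenario grids, with the risk measure fixed in advance, their least expected value converges to $\cV_T(L)$. On events this limit is the capacity $\pi^*$ of \citet{GSZ}. So the largest capacity coupling is also, in this asymptotic sense, the lower envelope of the coherent Choquet majorants. We have also given exact existence criteria for such majorants with concave distortion marginals on all uniform grids, and with Expected Shortfall marginals with integer tail counts on a fixed one.

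Two points remain open. We do not know whether the exponent $1/3$ in Theorem~\ref{thm:main} is optimal. We also do not determine the least value of a symmetric majorant in the critical range where $r/\sqrt n$ stays bounded away from $0$ and $\infty$.

\end{document}
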